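# Exact Linear Decision Rules for Robust Vehicle Pre-Allocation: A Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the vehicle pre-allocation model of Hao, He, Hu, and Jiang (2020), we revisit their theorem that lifted linear decision rules give the exact optimal value of the distributionally robust problem. In this model, revenues are nonnegative, and each covariate scenario specifies a box support, the mean demands, and upper bounds on the marginal variances. We prove the theorem by writing down a decision rule and a demand distribution whose costs match, up to an arbitrarily small error when a variance bound is zero. The construction rests on one identity between two squares and on convex combinations. It uses no duality, separation, or minimax theorem, and no conic reformulation. It also applies to unbounded boxes, and it yields the dual reformulation from which the original argument starts.

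*Key words:* vehicle pre-allocation; distributionally robust optimization; linear decision rule; two-point distribution

## 1. Introduction

In this paper, we give an elementary proof of the main theorem of Hao et al. (2020), their Proposition 2. The theorem concerns an operator who sends idle vehicles to several regions before demand is known. An uncertain covariate, such as rainfall, selects one of finitely many scenarios. Within each scenario, the operator knows an interval, a mean, and a variance bound for the demand of each region. The operator earns a nonnegative revenue per trip and maximizes the worst-case expected profit.

The difficulty is that the number of unused vehicles in a region is a nonlinear function of demand. Hao et al. replace it by an upper bound that is affine in the demands and in auxiliary variables representing their squared deviations. Their theorem states that this replacement leaves the optimal value unchanged. They first use strong duality for the moment problem to obtain a semi-infinite program (their Lemma 1), and then show that restricting this program to linear rules loses nothing.

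We compare the linear rules directly with the distributions. Every feasible rule costs at least as much as the expected loss under every admissible distribution, so it suffices to exhibit one matching pair. Consider one region and a two-point demand distribution that uses the full variance allowance. A parabola matches it when the allocation is the midpoint of the two points, and a straight line matches it when the allocation is an end of the demand interval. The key observation is that matching is preserved under interpolation between the two points. The support constraints therefore need neither multipliers nor a separate calculation. Adding the rules and making the regions conditionally independent completes the proof.

## 2. Literature Review

Exactness of linear decision rules has been studied in both robust and distributionally robust optimization. Bertsimas et al. (2010) establish it for a class of one-dimensional multistage problems, and Ardestani-Jaafari and Delage (2016) for certain sums of piecewise linear functions. Using the lifting of Wiesemann et al. (2014), Bertsimas et al. (2019) prove it for a single recourse variable under complete recourse. The closest predecessor of the theorem is Proposition 4 of He et al. (2020), which, as Hao et al. point out, covers one scenario.¹ More recently, Georghiou et al. (2026) give conditions for pointwise optimality. Leclère (2026) characterizes exactness for all right-hand sides under a given mean and compact convex support, using moment duality and affine majorants. Our aim is narrower: for the model at hand, we remove the need for a general theory.

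Our ingredients come from the literature on univariate moment bounds. The two-point distribution centered at the order quantity is due to Scarf (1958). Short proofs of his bound appear in Bowers (1969) and Gallego and Moon (1993), and the majorizing parabola is discussed by Kuhn et al. (2024) around their Proposition 6.5. The distribution on the two ends of an interval gives the Edmundson–Madansky bound (Madansky 1959). Sharp bounds given the mean, variance, and range, and the polynomial method for obtaining them, are classical in actuarial science (De Vylder and Goovaerts 1982, Jansen et al. 1986). We claim neither these bounds nor their extremal distributions as new. We prove what we need, and obtain the boundary cases by interpolation.

It is also standard that a separable cost decomposes under marginal information. See Bertsimas et al. (2018) and, for a related gluing of worst-case marginals in control, Murthy and Padmanabhan (2026). Combining this decomposition with univariate moment duality, or with the theorem of Bertsimas et al. (2019), offers another route to exactness. That route still leaves the existence of a good rule to a strong duality theorem, whose hypotheses need attention when a variance is zero or a mean lies on the boundary. Our contribution is a direct construction that dispenses with this step.

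## 3. Robust Vehicle Allocation Problem

Write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. Supply node $i\in[N]$ has $S_i\ge0$ vehicles. Sending a vehicle to demand node $j\in[M]$ costs $w_{ij}$, and serving a passenger there earns $r_j\ge0$. The feasible allocations form the set

$$
\mathcal X=\Big\{\mathbf x\in\mathbb R_+^{N\times M}:\ \sum_{j}x_{ij}\le S_i\ \ \forall i\in[N]\Big\},
$$

and $k_j=\sum_i x_{ij}$ denotes the number of vehicles sent to node $j$.

### 3.1. Scenario-wise Ambiguity Set

The covariate space is partitioned into nonempty measurable sets $\Omega_l$, $l\in[L]$, with probabilities $p_l>0$ that sum to one. For each $j$ and $l$, we are given a closed interval $\mathcal Z_{jl}$, a mean $\mu_{jl}\in\mathcal Z_{jl}$, and a number $\sigma_{jl}\ge0$.² An interval may be unbounded or a single point. Let $\mathcal Z_l=\prod_j\mathcal Z_{jl}$, $\boldsymbol\mu_l=(\mu_{jl})_j$, and $\boldsymbol\sigma_l^2=(\sigma_{jl}^2)_j$.

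The ambiguity set $\bar{\mathbb F}$ consists of the distributions $\mathbb Q$ of demand and covariates $(\tilde{\mathbf z},\tilde{\mathbf v})$ such that, for all $j$ and $l$,

$$
\begin{aligned}
&\mathbb Q(\tilde{\mathbf v}\in\Omega_l)=p_l, &&\mathbb Q(\tilde{\mathbf z}\in\mathcal Z_l\mid\tilde{\mathbf v}\in\Omega_l)=1,\\
&\mathbb E_{\mathbb Q}[\tilde z_j\mid\tilde{\mathbf v}\in\Omega_l]=\mu_{jl}, &&\mathbb E_{\mathbb Q}[(\tilde z_j-\mu_{jl})^2\mid\tilde{\mathbf v}\in\Omega_l]\le\sigma_{jl}^2.
\end{aligned}
$$

The realized profit is $\sum_j r_j\min(\tilde z_j,k_j)-\sum_{i,j}w_{ij}x_{ij}$. Put $c(\mathbf x)=\sum_{i,j}(r_j-w_{ij})x_{ij}$. Since $\min(z,k)=k-(k-z)^+$, the robust problem is

$$
\Pi^{\rm SDR}=\max_{\mathbf x\in\mathcal X}\{c(\mathbf x)-\Phi(\mathbf x)\},
\qquad
\Phi(\mathbf x)=\sup_{\mathbb Q\in\bar{\mathbb F}}\mathbb E_{\mathbb Q}\Big[\sum_j r_j(k_j-\tilde z_j)^+\Big].
\tag{1}
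$$

The maximum exists because $\mathcal X$ is compact and $\Phi$ is finite and Lipschitz.

### 3.2. Linear Decision Rule Approximation

The lifted support of scenario $l$ is

$$
\mathcal W_l=\{(\mathbf z,\mathbf u)\in\mathcal Z_l\times\mathbb R^M:\ u_j\ge(z_j-\mu_{jl})^2\ \ \forall j\in[M]\}.
$$

The approximation chooses affine functions $y_j^l(\mathbf z,\mathbf u)$ and $h_l(\mathbf z,\mathbf u)=\alpha_l+\boldsymbol\delta_l'\mathbf z+\boldsymbol\gamma_l'\mathbf u$ with $\boldsymbol\gamma_l\ge\mathbf 0$. For a fixed allocation, it is

$$
\begin{aligned}
\Psi(\mathbf x)=\inf\quad&\sum_l h_l(\boldsymbol\mu_l,\boldsymbol\sigma_l^2)\\
\text{s.t.}\quad&h_l\ge p_l\sum_j r_jy_j^l &&\text{on }\mathcal W_l,\ \forall l,\\
&y_j^l\ge k_j-z_j,\quad y_j^l\ge0 &&\text{on }\mathcal W_l,\ \forall j,l.
\end{aligned}
\tag{2}
$$

Thus $\hat\Pi=\sup_{\mathbf x\in\mathcal X}\{c(\mathbf x)-\Psi(\mathbf x)\}$ is the optimal value of problem (10) in Hao et al. (2020).³ Their theorem is the equality $\hat\Pi=\Pi^{\rm SDR}$.

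## 4. Solution Approach

In this section, we first match a rule with a distribution for one region in one scenario. We then assemble these pairs.

### 4.1. One Region in One Scenario

Fix a closed interval $\mathcal Z$, a mean $\mu\in\mathcal Z$, and $\sigma\ge0$. A distribution on $\mathcal Z$ is *admissible* if it has mean $\mu$ and variance at most $\sigma^2$. A *rule for $k$* is an affine function $y(z,u)$, with a nonnegative coefficient of $u$, such that

$$
y(z,u)\ge(k-z)^+\qquad\text{whenever } z\in\mathcal Z\text{ and }u\ge(z-\mu)^2.
$$

Its *cost* is $y(\mu,\sigma^2)$. A small example shows how interpolation produces a matching pair.

**Example 1.** Let $\mathcal Z=[0,10]$, $\mu=2$, and $\sigma^2=8$. The distribution with mass $2/3$ at $0$ and $1/3$ at $6$ is admissible, and it gives $\mathbb E(k-\tilde z)^+=2k/3$ for $0\le k\le6$. At the midpoint $k=3$, the parabola $(z-6)^2/12$ lies above $(3-z)^+$. Writing $u$ for $(z-2)^2$ turns it into the rule $y=(u-8z+32)/12$, which has the matching cost $2$. At $k=0$, the zero rule matches. For any $k\in[0,3]$, the convex combination $(k/3)y$ of these two rules is a rule for $k$, and it has the matching cost $2k/3$.

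**Lemma 1.** *For every $k\in\mathbb R$ and $\varepsilon>0$, there are an admissible distribution $\mathbb P$ with at most two atoms and a rule $y$ for $k$ such that*

$$
y(\mu,\sigma^2)\le\mathbb E_{\mathbb P}(k-\tilde z)^++\varepsilon.
$$

*If $\sigma>0$, or if $\mu$ is an endpoint of $\mathcal Z$, this also holds with $\varepsilon=0$.*

**Proof.** Given in Appendix A.1.

### 4.2. Optimality of the Linear Decision Rule

No constraint of $\bar{\mathbb F}$ links different regions within a scenario. The distributions from Lemma 1 can therefore be combined into one member of $\bar{\mathbb F}$, while the rules add up to a feasible solution of (2).

**Proposition 1** (Hao et al. 2020, Proposition 2). *In the setting of section 3, $\Psi(\mathbf x)=\Phi(\mathbf x)$ for every $\mathbf x\in\mathcal X$. In particular, $\hat\Pi=\Pi^{\rm SDR}$.*

**Proof.** Given in Appendix A.2.

The proof has three further consequences. First, $y_j^l$ needs to depend only on $(z_j,u_j)$, so $3ML$ rule coefficients suffice in place of $(2M+1)ML$. Since equality holds at each allocation, it also survives integrality constraints on $\mathbf x$.

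Second, suppose that for each $(j,l)$ either $\sigma_{jl}>0$ or $\mu_{jl}$ is an endpoint of $\mathcal Z_{jl}$. The proof then runs with $\varepsilon=0$, and optimal rules exist. This condition always holds for the sample estimates of Hao et al., because a zero sample variance makes the sample range a single point.

Third, we recover their Lemma 1. Its semi-infinite program is obtained by replacing the constraints of (2) with the implied inequalities

$$
h_l(\mathbf z,\mathbf u)\ge p_l\sum_j r_j(k_j-z_j)^+\qquad\text{on }\mathcal W_l,\ \forall l.
\tag{3}
$$

The value of this relaxation is at most $\Psi(\mathbf x)$. It is at least $\Phi(\mathbf x)$, because the first half of Appendix A.2 uses only (3) and $\boldsymbol\gamma_l\ge\mathbf 0$. All three values are therefore equal.

## 5. Conclusion

In this paper, we prove that lifted linear decision rules are exact in the model of Hao et al. (2020) by matching explicit rules with distributions that have at most two atoms per region and scenario. The argument relies on the separable loss, the box supports, and the marginal form of the moment constraints. With covariance constraints or supports that couple the regions, the product distribution may leave the ambiguity set, and we make no claim for those models.

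## Notes

¹ Our description of the earlier arguments follows the main text of Hao et al. (2020). We have not seen their online supplement or the proof in He et al. (2020). No result from either paper is used here.

² The condition $\mu_{jl}\in\mathcal Z_{jl}$ is necessary for $\bar{\mathbb F}$ to be nonempty, and $p_l>0$ is needed for the conditional moments to be defined.

³ Hao et al. write "max" in their problem (10). In general it must be read as a supremum, and the $\varepsilon$ in Lemma 1 cannot be dropped. Take $N=M=L=1$, $\mathcal Z=[0,2]$, $\mu=1$, $\sigma=0$, $r=S=2$, and $w=1$. The unique optimal allocation is $x=1$, where $\Phi=0$. If (2) were attained there, the polynomial $h(z,(z-1)^2)$ would vanish at $z=1$ and dominate $2(1-z)^+$ on $[0,2]$. Its derivative at $1$ would be both at least $0$ and at most $-2$.

## References

Ardestani-Jaafari, A., E. Delage. 2016. Robust optimization of sums of piecewise linear functions with application to inventory problems. *Oper. Res.* **64**(2): 474–494.

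Bertsimas, D., V. Gupta, N. Kallus. 2018. Robust sample average approximation. *Math. Program.* **171**: 217–282.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* **35**(2): 363–394.

Bertsimas, D., M. Sim, M. Zhang. 2019. Adaptive distributionally robust optimization. *Management Sci.* **65**(2): 604–618.

Bowers, N. L. 1969. An upper bound on the stop-loss net premium. *Trans. Soc. Actuaries* **21**, Part I.

De Vylder, F., M. Goovaerts. 1982. Analytical best upper bounds on stop-loss premiums. *Insur. Math. Econ.* **1**(3).

Gallego, G., I. Moon. 1993. The distribution free newsboy problem: Review and extensions. *J. Oper. Res. Soc.* **44**(8): 825–834.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2026. On the optimality of affine decision rules in distributionally robust optimization. *Management Sci.* doi:10.1287/mnsc.2023.00053.

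Hao, Z., L. He, Z. Hu, J. Jiang. 2020. Robust vehicle pre-allocation with uncertain covariates. *Prod. Oper. Manag.* **29**(4): 955–972.

He, L., Z. Hu, M. Zhang. 2020. Robust repositioning for vehicle sharing. *Manuf. Serv. Oper. Manag.* **22**(2): 241–256.

Jansen, K., J. Haezendonck, M. J. Goovaerts. 1986. Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insur. Math. Econ.* **5**(4): 315–334.

Kuhn, D., S. Shafiee, W. Wiesemann. 2024. Distributionally robust optimization. arXiv:2411.02549.

Leclère, V. 2026. When is affine recourse universally exact in two-stage robust linear programs? Working paper, arXiv:2612.13389.

Madansky, A. 1959. Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Stat.* **30**(3): 743–746.

Murthy, K., D. Padmanabhan. 2026. Optimality of affine policies in distributionally robust constrained linear control. Working paper, arXiv:2612.05120.

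Scarf, H. 1958. A min-max solution of an inventory problem. K. J. Arrow, S. Karlin, H. Scarf, eds. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, Stanford, CA, 201–209.

Wiesemann, W., D. Kuhn, M. Sim. 2014. Distributionally robust convex optimization. *Oper. Res.* **62**(6): 1358–1376.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Translate $z$ and $k$ so that $\mu=0$, and let $a\le0\le b$ be the endpoints of $\mathcal Z$, possibly infinite.

In the degenerate cases, take the point mass at $0$ and use $(k-z)^+\le k^++|z|$. If $0$ is an endpoint, the right side is affine on $\mathcal Z$ and gives a rule of cost $k^+$. If $\sigma=0$, the inequality $|z|\le\varepsilon+z^2/(4\varepsilon)$ gives the rule $k^++\varepsilon+u/(4\varepsilon)$, of cost $k^++\varepsilon$.

Now let $a<0<b$ and $\sigma>0$. For $s<0<t$ in $\mathcal Z$, let $\mathbb P_{s,t}$ be the mean-zero distribution on $\{s,t\}$. It has mass $t/(t-s)$ at $s$ and variance $|s|t$. Call an admissible $\mathbb P$ *tight at $k$* if some rule for $k$ costs exactly $\mathbb E_{\mathbb P}(k-\tilde z)^+$. We make three observations.

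**(i)** *Every admissible distribution is tight at every $k\notin(a,b)$.* Here $(k-z)^+$ is affine on $\mathcal Z$ and serves as its own rule.

**(ii)** *If $|s|t=\sigma^2$, then $\mathbb P_{s,t}$ is tight at the midpoint $m=(s+t)/2$.* The identity

$$
\frac{(z-t)^2}{2(t-s)}=(m-z)+\frac{(z-s)^2}{2(t-s)}
$$

shows that its left side is at least $(m-z)^+$. Hence $(u-2tz+t^2)/(2(t-s))$ is a rule for $m$. Its cost is $(t^2-st)/(2(t-s))=t/2=\mathbb E_{\mathbb P_{s,t}}(m-\tilde z)^+$.

**(iii)** *If $\mathbb P_{s,t}$ is tight at two points of $[s,t]$, it is tight between them.* Since $(k-z)^+$ is convex in $k$, a convex combination of rules for the two points is a rule for the same combination of the points. Its cost still matches, because $\mathbb E_{\mathbb P_{s,t}}(k-\tilde z)^+=t(k-s)/(t-s)$ is affine in $k\in[s,t]$.

By (i), applied to the point mass at $0$, we may assume $a<k<b$. If $|a|b\le\sigma^2$, then $\mathbb P_{a,b}$ is admissible, and it is tight at $k$ by (i) and (iii).

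Otherwise $|a|b>\sigma^2$. Put $s=k-\sqrt{k^2+\sigma^2}$ and $t=k+\sqrt{k^2+\sigma^2}$, so that $s<0<t$, $|s|t=\sigma^2$, and the midpoint is $k$.

- If $s,t\in\mathcal Z$, then $\mathbb P_{s,t}$ is tight at $k$ by (ii).
- If $s<a$, use instead the pair $(a,\sigma^2/|a|)$, which lies in $\mathcal Z$. Both points have moved right, so the new midpoint satisfies $a<k<m$. The distribution is tight at $a$ by (i) and at $m$ by (ii), hence at $k$ by (iii).
- If $t>b$, use the pair $(-\sigma^2/b,b)$, which lies in $\mathcal Z$. Both points have moved left, so $m<k<b$, and the same argument applies. ∎

### A.2. Proof of Proposition 1

Fix $\mathbf x\in\mathcal X$. Take any feasible solution of (2) and any $\mathbb Q\in\bar{\mathbb F}$. Since $r_j\ge0$, inequality (3) holds. Substitute $\mathbf z=\tilde{\mathbf z}$ and $u_j=(\tilde z_j-\mu_{jl})^2$ into it, and take expectations given $\tilde{\mathbf v}\in\Omega_l$. As $h_l$ is affine and $\boldsymbol\gamma_l\ge\mathbf 0$,

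$$
h_l(\boldsymbol\mu_l,\boldsymbol\sigma_l^2)\ge p_l\,\mathbb E_{\mathbb Q}\Big[\sum_j r_j(k_j-\tilde z_j)^+\ \Big|\ \tilde{\mathbf v}\in\Omega_l\Big].
$$

Summing over $l$ gives $\Psi(\mathbf x)\ge\Phi(\mathbf x)$.

Conversely, fix $\varepsilon>0$. For each $(j,l)$, apply Lemma 1 to $\mathcal Z_{jl}$, $\mu_{jl}$, $\sigma_{jl}$, and $k_j$, obtaining a distribution $\mathbb P_{jl}$ and a rule $y_j^l(z_j,u_j)$. These rules, together with $h_l=p_l\sum_j r_jy_j^l$, are feasible in (2).

Define $\mathbb Q$ as follows. With probability $p_l$, set $\tilde{\mathbf v}$ equal to a fixed point of $\Omega_l$ and draw the demands $\tilde z_j\sim\mathbb P_{jl}$ independently. Then $\mathbb Q\in\bar{\mathbb F}$, and

$$
\Psi(\mathbf x)\le\sum_{l,j}p_lr_j\,y_j^l(\mu_{jl},\sigma_{jl}^2)
\le\mathbb E_{\mathbb Q}\Big[\sum_j r_j(k_j-\tilde z_j)^+\Big]+\varepsilon\sum_j r_j
\le\Phi(\mathbf x)+\varepsilon\sum_j r_j.
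$$

Letting $\varepsilon\downarrow0$ gives $\Psi(\mathbf x)=\Phi(\mathbf x)$. Subtracting from $c(\mathbf x)$ and maximizing over $\mathcal X$ gives $\hat\Pi=\Pi^{\rm SDR}$. ∎
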